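# OPTIMAL SPARES AND REPAIR TIMES IN A REPAIR AND SUPPLY SYSTEM: CONVEXITY, MONOTONICITY, AND AN ASYMPTOTIC FORMULA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The repair and supply system of Porteus and Lansdowne is considered, in which failures are Poisson and one budget pays for both spares and shorter repair times. Their main theorem bounds the solutions of the Lagrangian problem for a hyperbolic repair cost. We characterize these solutions exactly whenever the cost of spares is increasing and convex and the cost of repair is decreasing and convex in the logarithm of the repair time. At most two adjacent stock levels are optimal, and the optimal stock rises one spare at a time as the multiplier falls. This answers a question left open by Porteus and Lansdowne. For continuous decreasing repair costs with a positive minimum repair time, the logarithmic condition is also necessary if the optimal stock is to be monotone for all failure rates and prices. For linear spare costs and either hyperbolic or exponential repair costs (the latter with interior repair times), we give a closed form for the optimal stock. At a fixed product of multiplier and spare price, its error is at most $1/2+O(\mu^{-1/2})$, where $\mu$ measures the number of units in repair.

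## 1. INTRODUCTION

Consider an item which fails at random while in use. A failed unit goes to repair, and a spare takes its place if one is on hand. Otherwise there is a shortage. A designer may reduce expected shortages by buying more spares or by paying for faster repair, and one budget must cover both expenditures for many items and locations.

Porteus and Lansdowne [8] attach a multiplier $u$ to the budget. This leaves, for each item and location, a problem in the number of spares $s$ and the expected repair time $T$. The objective is convex in each variable separately, but a design that is best in each coordinate direction need not be optimal. Their Theorem 1, for a hyperbolic repair cost, gives upper and lower bounds on the optimal $s$ and $T$. Their Theorem 2 does the same for an exponential cost. Every stock level between the bounds is then examined. In their computations the optimal stock never fell when $u$ was lowered, but they report being unable to prove this [8, section 10].

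We obtain three results.

- For convex spare costs and repair costs convex in $\ln T$, Theorem 1 replaces the bounds by a necessary and sufficient condition and proves the monotonicity in $u$. Every instance of Theorem 1 of [8] is covered.
- For continuous repair costs with a positive minimum repair time, Theorem 2 shows that convexity in $\ln T$ cannot be weakened. In particular, monotonicity can fail for the exponential cost.
- For the two special costs of [8], Theorem 3 locates the optimal stock of a large system to within rounding, by an explicit formula. The interval of [8] can have length proportional to the size of the system.

Section 2 describes the model, and section 3 establishes two inequalities for expected shortages. Section 4 solves the Lagrangian problem, and section 5 gives the converse. Section 6 treats the special cases, and section 7 is a numerical example. Earlier work is discussed in section 8.

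## 2. DESCRIPTION OF THE MODEL FOR A GIVEN ITEM AND LOCATION

For $x>0$ and $s=0,1,\ldots$, let

$$p_s(x)\equiv \frac{e^{-x}x^s}{s!},\qquad P_s(x)\equiv\sum_{j\ge s}p_j(x),\qquad B_s(x)\equiv\sum_{j>s}(j-s)p_j(x).$$

If failures occur at rate $\lambda$, expected shortages in steady state are $B(s,T)\equiv B_s(\lambda T)$ [8, Lemma 2]. For $u>0$, a pair $(s,T)$ is *$u$-optimal* if it minimizes

$$L(s,T,u)\equiv B(s,T)+uc^S(s)+uc^R(T).$$

Here $c^S$ is the cost of spares and $c^R$ is the cost of repair. An unattainable repair time is given infinite cost. We use the following assumptions.

**1\*** The increments $c_s\equiv c^S(s+1)-c^S(s)$ are positive and nondecreasing.

**2\*** The function $f(y)\equiv c^R(e^y)$, from the real line to $[0,\infty]$, is nonconstant, nonincreasing, lower semicontinuous, and convex.

Under 2\*, $c^R(T)\to\infty$ as $T\to0$. Where $c^R$ is differentiable, convexity of $f$ says that $-T\,dc^R/dT$ is nonincreasing. That is, each further one percent cut in repair time costs at least as much as the previous one.

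The two special cases of [8] have $c^S(s)=cs$, with $a,c,r>0$ and $d\ge0$:

| | $c^R(T)$ | $\underline T$ | $\bar T$ |
|---|---|---|---|
| Case one | $a/(T-d)$, $T>d$ | $d+\sqrt{ua/\lambda}$ | $d+\sqrt{a/(\lambda c)}$ |
| Case two | $ae^{-(T-d)/r}$, $T\ge d$ | $d+r\ln(ua/(r\lambda))$ | $d+r\ln(a/(r\lambda c))$ |

For $uc<1$ and interior repair times, Theorems 1 and 2 of [8] state that a $u$-optimal pair satisfies $\underline T\le T\le\bar T$ and $\underline s\le s\le\bar s$. Here $\underline s$ and $\bar s$ are upper $uc$-fractiles of the Poisson distributions with means $\lambda\underline T$ and $\lambda\bar T$.

Case one always satisfies 2\*, since $aT/(T-d)^2$ decreases. Case two satisfies it if and only if $d\ge r$.

With several repair types, $c^R$ is itself the value of an optimization problem. Assumption 2\* survives this step even when the types have costs of different forms.

**LEMMA 1:** Let repair type $k$ have probability $\pi_k>0$ and a cost $c_k^R$ satisfying 2\*, for $k=1,\ldots,K$. Then

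$$c^R(T)\equiv\min\Big\{\sum_k c^R_k(T_k):\ \sum_k\pi_kT_k=T\Big\}$$

satisfies 2\*.

**PROOF:** The costs are nonincreasing, so the constraint may be relaxed to $\sum\pi_kT_k\le T$. Hence $c^R$ is nonincreasing. We have $T_k\le T/\pi_k$, and $c_k^R(T_k)\to\infty$ as $T_k\to0$. Compactness therefore gives attainment and lower semicontinuity. Also, $c^R$ is finite for large $T$ and tends to infinity as $T\to0$.

With $T_k=e^{y_k}$ and $T=e^y$, the constraint becomes $\ln\sum\pi_ke^{y_k}\le y$, which defines a convex set. Minimizing a convex function over the $y_k$ leaves a convex function of $y$. Q.E.D.

## 3. INEQUALITIES FOR EXPECTED SHORTAGES

Direct computation gives, with $p_{-1}\equiv0$,

$$B_s'=P_s,\qquad P_s'=p_{s-1},\qquad B_s-B_{s+1}=P_{s+1},\qquad B_s(x)=(x-s)P_s(x)+xp_{s-1}(x).\tag{1}$$

Let $H_s(x)\equiv xP_s(x)$, the derivative of $B_s$ with respect to $\ln x$. It increases strictly from $0$ to $\infty$ in $x$, and decreases strictly in $s$.

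For $s\ge1$ and $0<q<1$, define $x_s(q)$ by $P_s(x_s(q))=q$. This is the $q$-quantile of the gamma distribution with shape $s$. Put

$$g_s(q)\equiv x_s(q)\,p_{s-1}(x_s(q)),\qquad g_0\equiv0.$$

**LEMMA 2:** For every $s\ge0$, $g_{s+1}>g_s$ on $(0,1)$, and $g_s(q)/q$ is nonincreasing in $q$.

**REMARK:** The first statement is the differential form of the known star ordering of gamma distributions [9], [12]. We include a short proof.

**PROOF:** The case $s=0$ is clear, so let $s\ge1$. Since $x_s'=x_s/g_s$ and $(xp_{s-1}(x))'=(s-x)p_{s-1}(x)$,

$$g_s'=s-x_s,\qquad g_s''=-x_s/g_s.\tag{2}$$

Thus $g_s$ is concave. It tends to zero at both ends of $(0,1)$, and the second statement follows.

If the first statement failed, $g_{s+1}-g_s$ would have a nonpositive minimum at an interior point. At that point $g_{s+1}\le g_s$ and $x_{s+1}>x_s$. By (2), the second derivative of $g_{s+1}-g_s$ would be negative there, a contradiction. Q.E.D.

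**LEMMA 3:** For $s\ge1$ and all $x,y>0$,

$$B_{s-1}(x)+B_{s+1}(y)>2B_s(\sqrt{xy}).\tag{3}$$

**PROOF:** We first show that

$$P_{s+1}(y)\ge P_s(x)\quad\text{implies}\quad H_{s+1}(y)>H_s(x)\ \text{ and }\ H_s(y)>H_{s-1}(x).\tag{4}$$

By lowering $y$, we may assume $P_{s+1}(y)=P_s(x)=q$. Then $y>x$, so $H_{s+1}(y)=yq>xq=H_s(x)$. By Lemma 2,

$$H_s(y)=yq+g_{s+1}(q)>xq+g_s(q)=H_{s-1}(x).$$

Next fix $\kappa>0$. For an integer $n\ge0$ and $0\le t\le1$, let

$$W(n+t)\equiv\min_{x>0}\{(1-t)B_n(x)+tB_{n+1}(x)-\kappa\ln x\}.$$

The minimizer $\xi_{n+t}$ is the unique root of $(1-t)H_n+tH_{n+1}=\kappa$, and it is smooth in $t$. Differentiating in $t$ and using (1),

$$W(n)-W(n+1)=\int_0^1P_{n+1}(\xi_{n+t})\,dt.$$

For every $t$ we have $P_{s+1}(\xi_{s+t})<P_s(\xi_{s-1+t})$. Otherwise the two inequalities in (4), weighted by $t$ and $1-t$, would give $\kappa>\kappa$. Integration yields

$$W(s-1)+W(s+1)>2W(s).$$

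Finally, given $x$ and $y$, put $m=\sqrt{xy}$ and choose $\kappa=H_s(m)$, so that $\xi_s=m$. Then

$$B_{s-1}(x)+B_{s+1}(y)\ge W(s-1)+W(s+1)+2\kappa\ln m>2W(s)+2\kappa\ln m=2B_s(m).$$

Q.E.D.

**LEMMA 4:** For $s\ge0$, if $H_{s+1}(y)\le H_s(x)$, then $B_{s+1}(y)<B_s(x)$.

**PROOF:** Let $\xi_s(\kappa)$ be the root of $H_s=\kappa$. Put $q=\kappa/\xi_s=P_s(\xi_s)$ and $\tilde q=\kappa/\xi_{s+1}=P_{s+1}(\xi_{s+1})$. By (1),

$$\frac{d}{d\kappa}B_s(\xi_s)=\frac1{1+g_s(q)/q},\qquad \frac{d}{d\kappa}B_{s+1}(\xi_{s+1})=\frac1{1+g_{s+1}(\tilde q)/\tilde q}.$$

Since $\xi_{s+1}>\xi_s$, we have $\tilde q<q$. Lemma 2 gives

$$g_{s+1}(\tilde q)/\tilde q>g_s(\tilde q)/\tilde q\ge g_s(q)/q.$$

Integrating from $\kappa=0$, we obtain $B_{s+1}(\xi_{s+1}(\kappa))<B_s(\xi_s(\kappa))$. Now take $\kappa=H_s(x)$, for which $\xi_s=x$ and $\xi_{s+1}\ge y$. Q.E.D.

## 4. MINIMIZING $L(s,T,u)$

### 4.1. Preliminaries

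Define

$$V(s,u)\equiv\inf_T\{B(s,T)+uc^R(T)\},\qquad \Delta(s,u)\equiv V(s,u)-V(s+1,u).$$

Thus $\Delta$ is the value of one more spare when the repair time is readjusted. Assume 1\* and 2\* throughout section 4, and write $H(s,T)\equiv H_s(\lambda T)$.

**LEMMA 5:**

1° The infimum is attained at a unique point $T_s=T_s(u)$. The quantities $T_s$, $c^R(T_s)$ and $V(s,u)$ are continuous in $u$.

2° $T_{s+1}\ge T_s$ and $B(s+1,T_{s+1})<B(s,T_s)$.

**REMARK:** For smooth convex costs, the first inequality in 2° is contained in Lemma 8 of [8]. The second says that an added spare reduces shortages even after repair has been slowed in response.

**PROOF:** 1°: The function $B(s,e^y)+uf(y)$ is lower semicontinuous and strictly convex on its domain. It tends to infinity as $y\to\pm\infty$, locally uniformly in $u$. This gives existence and uniqueness.

The value $V$ is concave in $u$, hence continuous. If $u'\to u$, every limit point of $T_s(u')$ is a minimizer for $u$, so $T_s$ is continuous. So is $c^R(T_s)=[V(s,u)-B(s,T_s)]/u$.

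2°: By optimality, $-H(s,T_s)/u$ is a subgradient of $f$ at $\ln T_s$, and likewise for $s+1$. Subgradients of a convex function are nondecreasing.

If $T_{s+1}<T_s$, it follows that $H(s+1,T_{s+1})\ge H(s,T_s)$, contrary to the monotonicity of $H$. If $T_{s+1}=T_s$, the second inequality follows from (1). If $T_{s+1}>T_s$, then $H(s+1,T_{s+1})\le H(s,T_s)$, and Lemma 4 applies. Q.E.D.

**LEMMA 6:**

1° For fixed $u$, $\Delta(s,u)$ lies in $(0,1)$ and decreases strictly to zero in $s$.

2° For fixed $s$, $\Delta(s,u)/u$ decreases continuously and strictly from $\infty$ to $0$ as $u$ runs over $(0,\infty)$.

**PROOF:** 1°: Using each of $T_s$ and $T_{s+1}$ as a trial point in the other problem,

$$P_{s+1}(\lambda T_s)\le\Delta(s,u)\le P_{s+1}(\lambda T_{s+1}).\tag{5}$$

For $s\ge1$, put $T=\sqrt{T_{s-1}T_{s+1}}$. By Lemma 3 and 2\*,

$$V(s-1,u)+V(s+1,u)>2B(s,T)+2uc^R(T)\ge2V(s,u).$$

So $\Delta$ decreases strictly. Its limit is zero because $\sum_s\Delta(s,u)\le V(0,u)$.

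2°: With $w=1/u$, we have $V(s,u)/u=\min_T\{wB(s,T)+c^R(T)\}$. The minimizer is unique and continuous, so the derivative in $w$ is $B(s,T_s)$. By Lemma 5, $\Delta(s,u)/u$ has a positive derivative in $w$. It tends to zero as $u\to\infty$, since $\Delta<1$.

Now let $u\to0$ along a sequence. Passing to a subsequence, we may assume that $T_s$ is bounded away from zero or tends to zero. In the first case, (5) gives $\Delta/u\to\infty$.

In the second case $f$ is finite everywhere. By 2\*, its slope is at most some $-\kappa<0$ on a left half-line. Fix $\ell>0$. As $T\to0$, $B(s,T)$ is asymptotic to a positive multiple of $T^{s+1}$. So eventually $B(s+1,e^\ell T_s)\le B(s,T_s)$, and

$$\Delta(s,u)/u\ge f(\ln T_s)-f(\ln T_s+\ell)\ge\kappa\ell.$$

Since $\ell$ is arbitrary, the limit is again infinite. Q.E.D.

### 4.2. The Optimal Designs

**THEOREM 1:** Assume 1\* and 2\*. Then:

1° For each $s$, the equation $\Delta(s,u)=uc_s$ has exactly one positive root $u_s$. Moreover,

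$$1/c_0>u_0>u_1>u_2>\cdots,\qquad u_s\to0.$$

2° With $u_{-1}\equiv\infty$, the pair $(s,T)$ is $u$-optimal if and only if

$$u_s\le u\le u_{s-1}\quad\text{and}\quad T=T_s(u).$$

In particular, the $u$-optimal pair is unique unless $u$ equals some $u_s$, in which case exactly the stock levels $s$ and $s+1$ are optimal. As $u$ falls, the optimal stock runs through $0,1,2,\ldots$ in order, omitting none.

**REMARK:** This settles the question of [8] affirmatively in case one. It also removes the enumeration, since the smallest optimal stock is the first $s$ with $\Delta(s,u)\le uc_s$. In case one, bisection finds it with at most $2\lceil\log_2(\bar s-\underline s+1)\rceil$ minimizations over $T$, in place of $\bar s-\underline s+1$.

**PROOF:** 1°: Existence and uniqueness follow from 2° of Lemma 6. By 1° of that lemma, $u_sc_s<1$ and

$$\Delta(s+1,u_s)<\Delta(s,u_s)=u_sc_s\le u_sc_{s+1}.$$

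Hence $u_{s+1}<u_s$. For fixed $u$, we have $\Delta(s,u)<uc_0\le uc_s$ for large $s$, so $u_s\to0$.

2°: We have $\min_TL(s,T,u)=V(s,u)+uc^S(s)$. Its increment from $s$ to $s+1$ is $uc_s-\Delta(s,u)$, which has the sign of $u-u_s$. The result now follows from 1°. Q.E.D.

### 4.3. The Problem Over All Items and Locations

The full problem of [8] is to minimize total expected shortages subject to total cost at most $b$. A given budget need not correspond to any multiplier. Theorem 1 limits the resulting loss.

**COROLLARY 1:** Suppose that each of finitely many item/location pairs satisfies 1\* and 2\*, and that $b$ exceeds $b_0\equiv\sum[c^S(0)+\inf c^R]$. Then for some $u$ there is a design, $u$-optimal for every pair, whose cost $b'$ is at most $b$ and for which

1° $b-b'$ is less than the price of the next spare of some item, and

2° total expected shortages exceed the minimum attainable with budget $b$ by less than one.

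**PROOF:** Let $C^-(u)$ and $C^+(u)$ be the total costs when all ties are resolved toward the smaller and the larger stock, respectively. The roots $u_s$ have no positive accumulation point. By Lemma 5, $C^-$ is therefore right-continuous, with left limits $C^+$.

As $u\to0$, the stocks and hence $C^-$ tend to infinity. As $u\to\infty$, the stocks are zero, and $c^R(T_0)\le c^R(T)+B(0,T)/u$ for every $T$. So $C^-\to b_0$. Thus $u\equiv\inf\{v:C^-(v)\le b\}$ is positive and finite, and $C^-(u)\le b\le C^+(u)$.

Move the tied items to their larger stocks one at a time. Each move changes the cost by

$$c_s+c^R(T_{s+1})-c^R(T_s)\le c_s.$$

Take the last design in this sequence whose cost $b'$ is at most $b$. Either $b'=b$, or $b-b'<c_s$ for an item with $u=u_s$. This proves 1°, and also $u(b-b')<1$.

Our design minimizes the sum of the Lagrangians. Hence no design of cost at most $b$ has shortages smaller by more than $u(b-b')$. Q.E.D.

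### 4.4. An Uncertain Failure Rate

**COROLLARY 2:** Theorem 1 and Corollary 1 remain true if the failure rate is a gamma random variable $\Lambda$ and $B(s,T)\equiv E[B_s(\Lambda T)]$, so that the number in repair is negative binomial.

**PROOF:** Put $H(s,T)\equiv E[H_s(\Lambda T)]$, and take expectations in (5). The monotonicity and limit properties used above are preserved, and so is Lemma 3. It remains to check Lemma 4, in the form

$$B(s+1,T')\ge B(s,T)\quad\text{implies}\quad H(s+1,T')>H(s,T).$$

By lowering $T'$, assume equality on the left. Then $\zeta(\ell)\equiv B_{s+1}(\ell T')-B_s(\ell T)$ satisfies $E\zeta(\Lambda)=0$. By Lemma 4, $\zeta'>0$ wherever $\zeta\ge0$. Hence $\zeta(\ell)$ has the sign of $\ell-\ell_0$ for some $\ell_0>0$.

If the density of $\Lambda$ is proportional to $\ell^{\nu-1}e^{-\beta\ell}$, integration by parts gives

$$H(s+1,T')-H(s,T)=E[\Lambda\zeta'(\Lambda)]=E[(\beta\Lambda-\nu)\zeta(\Lambda)]=\beta E[(\Lambda-\ell_0)\zeta(\Lambda)]>0.$$

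Q.E.D.

## 5. NECESSITY OF THE CONDITION ON $c^R$

In this section $c^S(s)=cs$ and $d>0$. In place of 2\* we assume only the following.

**2\*\*** The cost $c^R$ is infinite on $(0,d)$ and finite on $(d,\infty)$. It is a continuous nonincreasing map from $[d,\infty)$ to $[0,\infty]$.

We continue to write $f(y)=c^R(e^y)$.

**LEMMA 7:** Fix $\delta>0$ and a real $y$. Let $\lambda_n\equiv ne^{-\delta n}$ and $u^{(n)}(y)\equiv B_n(\lambda_ne^y)$. Let $V_n(s)$ denote $V(s,u)/u$ for this rate and multiplier.

1° For each integer $j$ with $y+j\delta>\ln d$, $V_n(n+j)\to f(y+j\delta)$.

2° Suppose the grid $y+\delta\mathbb Z$ misses $\ln d$, and $f(y+j\delta)+cj$ has a unique integer minimizer $j^*$. Then for large $n$, the only $u^{(n)}(y)$-optimal stock is $n+j^*$.

**PROOF:** We have $p_{s+1}(x)\le B_s(x)\le x^{s+1}/(s+1)!$. Hence, for fixed $j$ and $v$,

$$\frac1n\ln\frac{B_{n+j}(\lambda_ne^v)}{u^{(n)}(y)}\to v-y-j\delta.\tag{6}$$

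Now $V_n(n+j)$ is the infimum over $v$ of the ratio in (6) plus $f(v)$.

1°: For small $\epsilon>0$, the trial point $v=y+j\delta-\epsilon$ gives $\limsup V_n(n+j)\le f(y+j\delta-\epsilon)$. The ratio increases in $v$, so it tends to infinity uniformly on $v\ge y+j\delta+\epsilon$. Thus $\liminf V_n(n+j)\ge f(y+j\delta+\epsilon)$. Let $\epsilon\to0$.

2°: We must minimize $V_n(n+j)+cj$ over $j\ge-n$. For the largest $j$ with $y+j\delta<\ln d$, (6) at $v=\ln d$ shows that $V_n(n+j)$ grows exponentially. Since $V_n$ is decreasing and $cj\ge-cn$, this excludes that $j$ and all smaller ones. All $j$ above a fixed bound are excluded because $V_n\ge0$. Apply 1° to the finitely many which remain. Q.E.D.

**THEOREM 2:** Let $d>0$ and $c^S(s)=cs$, and assume 2\*\*. The following are equivalent.

1° $c^R$ is convex in $\ln T$.

2° For all $\lambda$ and $u$, $V(s,u)$ is convex in $s$.

3° For all $\lambda$, $c$ and $u<u'$, every $u$-optimal stock is at least as large as every $u'$-optimal stock.

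**REMARK:** In case two with $d>0$, the monotonicity asked about in [8] therefore holds for all $\lambda$ and $c$ if and only if $d\ge r$.

**PROOF:** By Lemma 6 and Theorem 1, 1° implies 2° and 3°.

2° implies 1°: Lemma 7 gives $f(y-\delta)+f(y+\delta)\ge2f(y)$ whenever $y-\delta>\ln d$. By continuity, $f$ is convex.

3° implies 1°: Suppose $f$ is not convex. Its closed convex envelope $\check f$ is nonincreasing, and $\check f(y_3)<f(y_3)$ for some $y_3>\ln d$. Let $-\kappa$ be a subgradient of $\check f$ at $y_3$.

We claim that $\kappa>0$. Choose $y_4>y_3$ with $f(y_4)>\inf f$. For small $\epsilon>0$, the affine function $\inf f+\epsilon(y_4-v)$ lies below $f(v)$. So $\check f(y_3)>\inf f=\inf\check f$, which proves the claim.

The function $F(v)\equiv f(v)+\kappa v$ is infinite to the left of $\ln d$ and grows linearly on the right. Its set $Y$ of minimizers is therefore compact and nonempty, and the minimizers of its convex envelope form the convex hull of $Y$. Hence

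$$y_1\equiv\min Y<y_3<y_2\equiv\max Y,\qquad y_3\notin Y.$$

Since $Y$ is closed, we may move $y_3$ slightly so that it is not the midpoint of $[y_1,y_2]$. Put

$$\delta=\max(y_3-y_1,\ y_2-y_3),\qquad c=\kappa\delta,\qquad y=y_1,\qquad y'=y_2-\delta.$$

Then $\delta<y_2-y_1<2\delta$ and $y<y'$. Minimizing $f(y+j\delta)+cj$ amounts to minimizing $F$ on the grid through $y$, and likewise for $y'$.

On each grid, only $j=0$ and $j=1$ give points of $[y_1,y_2]$. The index $0$ is optimal on the first grid, and the index $1$ on the second. One of the two competing points $y_1+\delta$ and $y_2-\delta$ is $y_3$, so at most one grid has a tie. A small change in $c$ breaks that tie in favor of the stated index and preserves the unique minimizer on the other grid.

A small shift of $y$ and $y'$ to the right preserves both unique minimizers and makes both grids miss $\ln d$. By Lemma 7, for large $n$ the optimal stock is $n$ at $u^{(n)}(y)$, and $n+1$ at the larger multiplier $u^{(n)}(y')$. So 3° fails. Q.E.D.

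## 6. QUANTITATIVE RESULTS, SPECIAL CASES

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define $z_q$ by $1-\Phi(z_q)=q$. We use the Cornish–Fisher expansion for a sum of $n$ independent unit exponentials (see [4, chap. 2]). It states that there are polynomials $R_1,R_2$ such that, uniformly for $q$ in compact subsets of $(0,1)$,

$$x_n(q)=n-z_q\sqrt n+\frac{z_q^2-1}{3}+\frac{R_1(z_q)}{\sqrt n}+\frac{R_2(z_q)}{n}+O(n^{-3/2}).\tag{7}$$

**LEMMA 8:** With the same uniformity,

$$g_n(q)=\varphi(z_q)\sqrt n+O(1),\qquad g_{n+1}(q)-g_n(q)=\frac{\varphi(z_q)}{2\sqrt n}+O(n^{-3/2}).$$

**PROOF:** Put $w=x_n(q)/n-1$. By Stirling's series,

$$\ln g_n(q)=\tfrac12\ln\frac n{2\pi}+n[\ln(1+w)-w]-\frac1{12n}+O(n^{-3}).$$

Substituting (7) and exponentiating,

$$g_n(q)=\varphi(z_q)\sqrt n+\gamma_0(q)+\gamma_1(q)n^{-1/2}+\gamma_2(q)n^{-1}+O(n^{-3/2}),$$

where the $\gamma_i$ are continuous and do not depend on $n$. Both statements follow. Q.E.D.

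Now put $\theta\equiv uc$, $\mu\equiv\lambda\bar T$, $z\equiv z_\theta$ and $\chi\equiv\varphi(z)/(2\theta)$. Let

$$\rho\equiv\frac{\bar T-d}{2\bar T},\quad\omega\equiv\frac34\quad\text{in case one};\qquad \rho\equiv\frac r{\bar T},\quad\omega\equiv\frac12\quad\text{in case two}.$$

With $\eta\equiv\rho\chi$, define

$$\hat s\equiv\mu+(z-\eta)\sqrt\mu+\frac{z^2-1}{6}+\eta\Big(\omega\chi-\frac{z+\eta}{2}\Big).\tag{8}$$

**THEOREM 3:** For each $\theta\in(0,1)$ there are constants $A$ and $\mu_0$, depending only on $\theta$, with the following property. Consider case one, or case two with $\underline T>d$. If $uc=\theta$ and $\mu\ge\mu_0$, then every $u$-optimal pair satisfies

$$|s-\hat s|\le\frac12+\frac A{\sqrt\mu},\qquad \big|\lambda T-(\mu-\eta\sqrt\mu)\big|\le A.$$

**REMARK:** Thus $s$ is the integer nearest to $\hat s$, unless $\hat s$ is within $A/\sqrt\mu$ of a half-integer. For fixed $\theta$ and $\rho$, the interval of [8] has length $\bar s-\underline s\sim\lambda(\bar T-\underline T)$, a positive multiple of $\mu$.

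The condition $\underline T>d$ says that the best repair time for each stock is interior, as is assumed in [8]. We do not require $d\ge r$.

**PROOF:** Put $\epsilon=\mu^{-1/2}$. We have $\rho\le1/2$ in case one. In case two, $\underline T>0$ gives $\rho<1/\ln(1/\theta)$. All implied constants below therefore depend only on $\theta$.

Let $h(x)\equiv-u\frac d{dx}c^R(x/\lambda)$. It is convex and decreasing, with

$$h(\lambda\underline T)=1,\qquad h(\mu)=\theta,\qquad h'(\mu)=-\theta/(\rho\mu).$$

Its inverse $M(q)$ equals $\mu+2\rho\mu(\sqrt{\theta/q}-1)$ in case one and $\mu-\rho\mu\ln(q/\theta)$ in case two. For small $v=q/\theta-1$,

$$M(q)=\mu-\rho\mu\,[v-\omega v^2+O(|v|^3)],\qquad M'(q)=-\frac{\rho\mu}\theta\,[1+O(|v|)].\tag{9}$$

For stock $n$, the best value of $\lambda T$ is the unique root $m_n$ of $P_n=h$. Put $q_n\equiv P_n(m_n)=h(m_n)$. Then $m_n$ increases in $n$, and $q_n$ decreases.

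*Step 1: A rough location.* Let $(s,T)$ be $u$-optimal, and let $x=\lambda T=m_s$. We have $B_s(x)\ge(x-s)^+$, so $B_s(x)+\theta s\ge\theta x$. Also $B_{\lceil\mu\rceil}(\mu)\le\sqrt\mu$. If $x<\mu$, convexity of $h$ and comparison with the design $(\lceil\mu\rceil,\bar T)$ give

$$\frac{\theta(\mu-x)^2}{2\rho\mu}\le\int_x^\mu[h(v)-\theta]\,dv\le\sqrt\mu+1.$$

Hence $x\ge\mu/2$ for large $\mu$, and so $\max_jp_j(x)=O(\epsilon)$.

Optimality in $s$ gives $P_{s+1}(x)\le\theta\le P_s(x)$, so $q_s=\theta+O(\epsilon)$. By (9), $x=\mu+O(\sqrt\mu)$. By Chebyshev's inequality, $s=\mu+O(\sqrt\mu)$. Finally,

$$q_s-p_s(x)\le q_{s+1}\le q_s\le q_{s-1}\le q_s+p_{s-1}(x),$$

so $q_{s-1}$ and $q_{s+1}$ are also $\theta+O(\epsilon)$.

*Step 2: A formula for $\Delta$.* Let $n$ be $s-1$ or $s$. Put $J(q)\equiv\min_x\{uc^R(x/\lambda)+qx\}$, so that $J'=M$ on $(0,1)$. For $0\le t\le1$, let

$$U(t)\equiv\max_{0<q<1}\{J(q)+(1-t)g_n(q)+tg_{n+1}(q)-(n+t)q\}.$$

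By (2), the derivative of the maximand is $-F_t(q)$, where

$$F_t(q)\equiv(1-t)x_n(q)+tx_{n+1}(q)-M(q).$$

The function $F_t$ has a positive derivative, and its root $q(t)$ runs from $q_n$ to $q_{n+1}$. In particular, $q(t)=\theta+O(\epsilon)$.

The last identity in (1) gives $U(0)=V(n,u)$ and $U(1)=V(n+1,u)$. Differentiating $U$,

$$\Delta(n,u)=\int_0^1\psi(q(t))\,dt,\qquad \psi(q)\equiv q-g_{n+1}(q)+g_n(q).\tag{10}$$

*Step 3: Expansion.* Let $\Omega\equiv\sqrt\mu/\varphi(z)+\rho\mu/\theta$. Recall that $x_n'=x_n/g_n$. For $q=\theta+O(\epsilon)$, equations (2), (7), (9) and Lemma 8 give

$$\psi'(q)=x_{n+1}(q)-x_n(q)=1+O(\epsilon),\qquad F_t'(q)=\Omega\,[1+O(\epsilon)].\tag{11}$$

By Lemma 8, $\psi(q)=q-\varphi(z_q)/(2\sqrt n)+O(\epsilon^3)$. Since $d\varphi(z_q)/dq=z_q$, the root $\sigma$ of $\psi(\sigma)=\theta$ satisfies

$$\frac\sigma\theta-1=\frac\chi{\sqrt n}+\frac{z\chi}{2n}+O(\epsilon^3),\qquad z_\sigma=z-\frac\epsilon2+O(\epsilon^2).$$

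Write $n+t=\mu+\alpha\sqrt\mu$, where $\alpha=O(1)$. Then $\sqrt n=\sqrt\mu+\alpha/2+O(\epsilon)$. From (7) and (9),

$$(1-t)x_n(\sigma)+tx_{n+1}(\sigma)=n+t-z\sqrt\mu-\frac{z\alpha}2+\frac12+\frac{z^2-1}3+O(\epsilon),$$

$$M(\sigma)=\mu-\eta\sqrt\mu-\frac{\eta(z-\alpha)}2+\omega\eta\chi+O(\epsilon).\tag{12}$$

Subtracting and using (8),

$$F_t(\sigma)=n+t-\hat s-\tfrac12(z+\eta)(\alpha-z+\eta)+O(\epsilon).$$

Since $\alpha-z+\eta=\epsilon(n+t-\hat s)+O(\epsilon)$, this becomes

$$F_t(\sigma)=n+t-\hat s+O\big(\epsilon(1+|n-\hat s|)\big).\tag{13}$$

*Step 4: Conclusion.* By (11) and the mean value theorem,

$$\psi(q(t))-\theta=-F_t(\sigma)\,[1+O(\epsilon)]/\Omega.$$

With (10) and (13), this gives

$$\Omega\,[\Delta(n,u)-\theta]=\hat s-n-\tfrac12+O\big(\epsilon(1+|n-\hat s|)\big).$$

Optimality requires $\Delta(s,u)\le\theta\le\Delta(s-1,u)$. Hence $|s-\hat s|\le\frac12+O(\epsilon(1+|s-\hat s|))$, which yields the first bound for large $\mu$.

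Now take $n=s$. Then $F_0(\sigma)=O(1)$, so $q_s-\sigma=O(1/\Omega)$. Between these two points $|M'|=O(\Omega)$. Therefore $\lambda T=M(q_s)=M(\sigma)+O(1)$, and (12) gives the second bound. Q.E.D.

## 7. A NUMERICAL EXAMPLE

In case one with $d=0$, we have $\mu=\sqrt{a\lambda/c}$ and $\eta=\varphi(z)/(4\theta)$. Formula (8) reduces to

$$\hat s=\mu+(z-\eta)\sqrt\mu+\frac{z^2-1}6+\eta^2-\frac{z\eta}2.$$

Table 1 applies this to the first item in the example of [8]. The bounds and optimal stocks are taken from Table 2 of that paper.

TABLE 1. *An Item with $\lambda=5$, $a=100$, $c=1$ ($\mu=22.36$)*

| $u$ | Bounds of [8] | $\hat s$ | Optimal $s$ |
|---|---|---|---|
| 0.80 | 16 to 18 | 17.96 | 18 |
| 0.60 | 16 to 21 | 20.29 | 20 |
| 0.40 | 15 to 23 | 22.29 | 22 |
| 0.20 | 13 to 26 | 24.61 | 25 |
| 0.04 | 8 to 31 | 28.26 | 28 |

Rounding gives the optimum in every row. This is an illustration only, since we have not computed the constants in Theorem 3. In case one, Theorem 1 allows a proposed stock to be checked exactly, at any $\mu$, by comparing it with its two neighbors.

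In Table 4 of [8], the optimal stock of another item passes from $0$ at $u=0.36$ to $5$ at $u=0.32$. By Theorem 1, this apparent jump is due only to the grid of multipliers. Each of the stocks $1,2,3,4$ is the unique optimum on an interval between those two values.

## 8. CONCLUSION AND RELATED LITERATURE

Once the repair time is measured on a logarithmic scale, expected shortages satisfy the joint convexity inequality (3). Together with Lemma 4, this gives the joint design problem the same simple structure that the spares problem has when repair times are fixed.

The closest earlier work is that of Porteus and Lansdowne [8]. The model, the two special costs, the coordinate direction conditions and the monotonicity question are theirs. For fixed repair times, convexity in the stock is classical and is used by Sherbrooke [11], who also treats uncertain failure rates. The argument of Corollary 1 follows Everett [2] and the marginal analysis of Fox [3]. Theorem 1 is what makes that argument available when repair times vary.

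Later authors have studied related joint decisions. Öner, Kiesmüller and van Houtum [7] give an exact analysis and an algorithm for choosing component reliability and stock when stockouts are met by an emergency procedure. Selçuk and Ağralı [10] consider reliability and stock under service constraints. Van der Heijden, Alvarez and Schutten [5] give a heuristic for reducing throughput times in spare parts networks. We know of no earlier proof of Lemmas 3 and 4 or of Theorems 1–3.

Several tools are borrowed. The logarithmic change of variable is that of geometric programming [1]. The ordering in Lemma 2 goes back to van Zwet [12] and to Saunders and Moran [9]. A square-root rule with a constant correction, as in (8), is analogous to the refined staffing rules of Janssen, van Leeuwaarden and Zwart [6], in which the offered load is given.

Some questions remain. Theorem 2 assumes $d>0$. The constants in Theorem 3 are not shown to be uniform as $uc$ approaches $0$ or $1$. For the exponential cost with $d<r$, we have located the optimum asymptotically but have not characterized it at every system size.
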